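# Sharp Uniqueness Thresholds for Robust Demand-Side Management in Smart Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust demand-side management prices a day-ahead schedule together with its worst-case load errors. The resulting min-max game has non-concave inner problems and shared error constraints. It has been analyzed for linear prices and one Euclidean error budget per time slot, with uniqueness obtained only for fixed, sufficiently large multipliers. We prove that, for every budget, this game has exactly one variational equilibrium with positive total demand. For nonnegative loads we extend the result in two directions. With per-slot budgets, it holds for convex prices of degree at most three. With any quadratically convex error set, it holds when an explicit function of the price degree and the relative error size is at most one. Both thresholds are exact when the numbers of users and slots and the convex load regions are arbitrary. In all three cases, a distributed algorithm converges linearly if the central unit evaluates the error terms exactly.

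## I. Introduction

Smart grids let consumers schedule their demand one day ahead in response to prices that grow with the total load. Actual consumption departs from these schedules, and the supplier has to provide for the difference.

Zazo, Zazo and Valcarcel Macua [1] include this difference in the price. In their model, each user minimizes its bill under a worst-case error, and all errors draw on a shared budget. The resulting robust price is well defined only if the equilibrium is unique. It is also important to know how far the model extends, because production costs may grow faster than quadratically, and error budgets may apply per user or per day as well as per time slot.

This paper determines when uniqueness can be guaranteed in these more general settings. We reduce the min-max game to a strongly monotone problem in the loads alone. Beyond our thresholds, we construct games with two equilibria.

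### A. Related Work

Reference [1] extends the day-ahead model of [2]. It assumes linear prices $K_hX$, an error penalty of weight $\beta$, and one Euclidean budget per slot. Its Theorem 4 states that a variational solution exists, meaning an equilibrium with multipliers $\lambda_h$ common to all $N$ users. It also states that the penalized game with *fixed* multipliers has a unique equilibrium if $\lambda_h>\beta+K_h(N+1)/2$. It does not establish this inequality or compare solutions with different multipliers. No rate is given for the complete algorithm.

For games without errors, uniqueness usually rests on the monotonicity argument of Rosen [3]. Chen *et al.* [4] obtain it for polynomial prices with exponent below $3+4/(N-1)$. Jacquot *et al.* [5] cover smooth, increasing convex prices when each user has only hourly bounds and a total energy requirement. They also give a curvature condition under which projected gradient steps need $O(N\log(1/\epsilon))$ rounds. The index $\gamma$ in Appendix A reduces to the quantity in that condition when the errors vanish. Multiple equilibria in the related atomic splittable routing games are constructed in [6].

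Robust games were introduced in [7], and reference [8] treats min-max objectives by adding maximizing players. More recently, [9] proves the existence of Wardrop equilibria that are robust to deviations of the aggregate. Reference [10] gives monotonicity conditions for games augmented with concave adversaries, and [11] treats uncertain coupling constraints. These results do not give uniqueness when the maximizations are non-concave and share constraints.

We borrow several tools. Squaring variables to reveal convexity is a classical device [12], and games that become monotone after a change of variables are studied in [13]. Quadratically convex sets come from statistics [14]. Our algorithm combines the projection method [15, Ch. 12] with FISTA [16].

Our contributions, all for variational solutions with positive total demand, are as follows.

1. In the model of [1], including users who sell energy, the solution is unique, and its multipliers always satisfy the inequality assumed there.
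2. For nonnegative loads, existence and uniqueness extend to nonlinear prices and to error sets that couple users and slots. The conditions are the best possible among those valid for all populations, horizons and convex load regions.
3. Under these conditions, a distributed algorithm converges linearly. It needs $O(\sqrt N\log(1/\epsilon))$ rounds when the two conditioning parameters in Theorem 3 are fixed.

Section II describes the model. Section III gives the results and the algorithm, and Section IV evaluates the thresholds. The longer proofs are in the appendices.

## II. Smart Grid Model

### A. Demand-Side Model

There are $N\ge2$ users, a central unit, and a finite set $H$ of time slots. User $n$ chooses a load profile $l_n$ in a nonempty, compact and convex region $\Omega_n\subset\mathbb R^{H}$. For a passive user this region is a single point. Let $\Omega=\prod_n\Omega_n$.

The error profile of user $n$ is $\delta_n$, and its robust load is $x_n=l_n+\delta_n$. We write $l(h),\delta(h),x(h)\in\mathbb R^N$ for the vectors of slot $h$, and
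$$L(h)=\mathbf 1^Tl(h),\qquad S(h)=\mathbf 1^T\delta(h),\qquad X(h)=L(h)+S(h).$$
As in [1], we assume $L(h)>0$ for all $l\in\Omega$ and $h\in H$. The loads are called *nonnegative* if $l\ge0$ on $\Omega$. Inequalities, products, quotients and powers of arrays are entrywise, and $\|\cdot\|$ is the Euclidean norm.

### B. Day-ahead Cost Model

Given unit prices $p_h$ and a weight $\beta\ge0$, user $n$ pays
$$f_n(l,\delta)=\sum_{h\in H}x_n(h)\,p_h(X(h))+\beta\|\delta_n\|^2. \tag{1}$$

We assume that every price has *degree at most* $b$, for some real $b\ge1$. By this we mean that $p:\mathbb R\to\mathbb R$ is continuous, satisfies $|p(X)|\le p(|X|)$, is $C^2$ on $(0,\infty)$, and obeys
$$p'(X)>0,\qquad 0\le Xp''(X)\le(b-1)p'(X)\qquad\text{for }X>0. \tag{2}$$
Examples are $|X|^b$ and all nonconstant polynomials of degree at most $b$ with nonnegative coefficients. We set $\bar g=(b-1)/2$.

### C. Error Model

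The errors lie in a *quadratically convex* set
$$\Delta=\{\delta:\delta^2\in U\}. \tag{3}$$
Here $U\subset\mathbb R_+^{N\times H}$ is compact and convex and contains a point $\bar u>0$. It also contains every nonnegative point that lies below one of its points.

The *per-slot budgets* of [1] are the special case
$$\|\delta(h)\|^2\le\alpha(h)\quad\text{for all }h\in H,\qquad\text{where }\alpha(h)>0. \tag{4}$$
Model (3) also covers boxes, daily Euclidean budgets for each user, weighted $\ell_q$ balls with $q\ge2$, and finite intersections of these.

We measure the size of the errors by the *error share*
$$\sigma=\max\{S(h)/X(h):\ h\in H,\ l\in\Omega,\ 0\le\delta\in\Delta\}. \tag{5}$$
It always lies in $(0,1)$.

## III. Worst-Case Analysis of the Energy Load Profiles

### A. Min-max Game Formulation

The robust game is
$$\mathcal G_m:\qquad \min_{l_n\in\Omega_n}\ \max_{\delta_n:\,(\delta_n,\delta_{-n})\in\Delta}f_n(l_n,l_{-n},\delta_n,\delta_{-n}),\qquad n=1,\dots,N. \tag{6}$$
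A pair $(l,\delta)\in\Omega\times\Delta$ is a Nash equilibrium (NE) if every $l_n$ solves its outer problem and every $\delta_n$ attains the corresponding inner maximum. The marginal costs are
$$y_n(h)=\frac{\partial f_n}{\partial l_n(h)}=p_h(X(h))+x_n(h)\,p_h'(X(h)). \tag{7}$$

**Definition 1.** A *variational solution* is an NE with $X(h)>0$ for all $h$ that satisfies, for some array $\Lambda$,
$$\langle y,l'-l\rangle\ge0\qquad\forall l'\in\Omega, \tag{8}$$
$$y+2\beta\delta=2\Lambda\delta,\qquad\langle\Lambda,u'-\delta^2\rangle\le0\qquad\forall u'\in U. \tag{9}$$

These are the KKT conditions with common multipliers for the shared constraints. Under (4), condition (9) takes the form used in [1]:
$$y(h)+2\beta\delta(h)=2\lambda_h\delta(h),\qquad 0\le\lambda_h\perp\alpha(h)-\|\delta(h)\|^2\ge0. \tag{10}$$

The requirement $X(h)>0$ is our addition, and it is automatic when $\sigma<1/2$. Uniqueness needs both this requirement and common multipliers. To see this, take one slot, a linear price, and passive users with equal loads. Every $\delta\ge0$ with $\|\delta\|^2=\alpha$ is then an NE. If $\sqrt{N\alpha}\ge L(N+1)/(N-1)$, then $\delta=-\sqrt{\alpha/N}\,\mathbf 1$ is also an NE and satisfies (10), but its total demand and price are negative.

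### B. Existence and Uniqueness

Define
$$\Gamma(b,\sigma)=\max\left\{\bar g^2\big(\sigma^2+(1-\sigma)^2\big)+b\sigma(1+\bar g\sigma)^2,\ \ \bar g^2+\frac{b\sigma(1+\bar g)^2}{1+b(1-\sigma)}\right\}. \tag{11}$$
We consider three cases.

- **(A)** The prices are $p_h(X)=K_hX$ with $K_h>0$, and the errors obey (4). Individual loads may have either sign. This is the model of [1].
- **(B)** The loads are nonnegative, $b\le3$, and the errors obey (4).
- **(C)** The loads are nonnegative, $\Delta$ is any set of the form (3), and $\Gamma(b,\sigma)\le1$.

Cases (A) and (B) place no limit on the size of the errors. Neither does (C) for affine prices, since $\Gamma(1,\sigma)=\sigma<1$.

Let $I_h\subset(0,\infty)$ be the compact interval of values taken by $X(h)$ in (5). Put $k_h=\min_{I_h}p_h'$ and $\chi=\max_h\max_{I_h}p_h'/k_h$, so that $\chi=1$ for affine prices. Define a positive definite matrix $Q$ by
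$$\|d\|_Q^2=\sum_{h\in H}k_h\Big(\|d(h)\|^2+\big(\mathbf 1^Td(h)\big)^2\Big). \tag{12}$$
The following lemma removes the inner maximizations from the game.

**Lemma 1.** *In each of the cases (A)–(C) there are a map $\delta(\cdot):\Omega\to\Delta$ and a number $\bar\gamma\in[0,1)$ with the following properties. Let $F(l)$ be the marginal cost (7) at $x(l)=l+\delta(l)$, and let $\mu=(1-\sqrt{\bar\gamma})/3$ and $M=b\chi$.*

*a) A pair $(l,\delta)\in\Omega\times\Delta$ is a variational solution if and only if $\delta=\delta(l)$ and*
$$\langle F(l),l'-l\rangle\ge0\qquad\forall l'\in\Omega. \tag{13}$$

*b) For all $l,l'\in\Omega$,*
$$\langle F(l)-F(l'),l-l'\rangle\ge\mu\max\big\{\|l-l'\|_Q^2,\ \|x(l)-x(l')\|_Q^2\big\}, \tag{14}$$
$$\|F(l)-F(l')\|_{Q^{-1}}\le M\|x(l)-x(l')\|_Q. \tag{15}$$

*c) The number $\bar\gamma$ is at most $\sigma$ in (A), at most $(1+2\bar g^2)/3$ in (B), and at most $\Gamma(b,\sigma)$ in (C).*

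*Proof.* See Appendix A. ∎

Part b) remains true if $\bar\gamma$ is replaced by any larger number below one. We can now state the main result.

**Theorem 1.** *The following holds for the game $\mathcal G_m$.*

*a) In each of the cases (A)–(C), it has exactly one variational solution $(l^*,\delta^*)$ in the sense of Definition 1.*

*b) In case (A), the multipliers of this solution satisfy*
$$\lambda_h=\beta+\frac{K_h(N+1)}2\cdot\frac{X^*(h)}{S^*(h)}>\beta+\frac{K_h(N+1)}2. \tag{16}$$

*Proof.* Set $\tau=\mu/M^2$ and $\theta=\mu^2/M^2$. Let $\mathcal T(l)$ be the projection of $l-\tau Q^{-1}F(l)$ onto $\Omega$ in the norm (12). The fixed points of $\mathcal T$ are the solutions of (13). Projections are nonexpansive, so (14) and (15) give
$$
\begin{aligned}
\|\mathcal T(l)-\mathcal T(l')\|_Q^2&\le(1-\tau\mu)\|l-l'\|_Q^2+(\tau^2M^2-\tau\mu)\|x(l)-x(l')\|_Q^2\\
&=(1-\theta)\|l-l'\|_Q^2.
\end{aligned}\tag{17}
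$$
Part a) follows from Banach's fixed point theorem and Lemma 1a. Formula (16) is derived in Step 2 of Appendix A. ∎

The next theorem shows that the conditions in (B) and (C) cannot be relaxed.

**Theorem 2.** *Fix $b\ge1$ and $\beta\ge0$, and let all prices equal $|X|^b$. In each of the following situations there are $N$, $H$ and convex regions of positive loads for which $\mathcal G_m$ has two variational solutions with different loads.*

*a) $\Gamma(b,\sigma_0)>1$ for a given $\sigma_0\in(0,1)$, and $\Delta$ is a suitable set of the form (3) with error share below $\sigma_0$.*

*b) $b>3$, and the errors obey (4) with suitable budgets.*

*Proof.* See Appendix B. ∎

The function $\Gamma(b,\cdot)$ is increasing when $b\le3$ (Appendix A, Step 3), and it exceeds one when $b\ge3$. We therefore have an exact criterion:

> All games with nonnegative loads, prices of degree at most $b$ and error share at most $\sigma_0$ have a unique variational solution if and only if $\Gamma(b,\sigma_0)\le1$.

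A particular game beyond the threshold may still have a unique solution.

### C. Distributed Robust Algorithm

The projection that defines $\mathcal T$ couples the users only through their aggregate load. It can therefore be approximated by local projections and broadcasts. Let $\Pi_n$ be the projection onto $\Omega_n$ in the norm $(\sum_hk_hd(h)^2)^{1/2}$, and let $J=\lceil16\sqrt{N+1}/\theta\rceil$.

**Algorithm 1** (distributed algorithm for $\mathcal G_m$)

- **(S.1)** Choose $l^0\in\Omega$ and set $i=0$.
- **(S.2)** The central unit collects $l^i$, computes $\delta(l^i)$ and $y^i=F(l^i)$, and sends $y_n^i$ to user $n$.
- **(S.3)** Set $z^0=v^1=l^i$ and $t_1=1$. For $j=1,\dots,J$, the central unit broadcasts $D^j=\sum_n(v_n^j-l_n^i)$, and each user computes
$$z_n^j=\Pi_n\Big(v_n^j-\frac{\tau y_n^i/k+v_n^j-l_n^i+D^j}{N+1}\Big),\qquad v_n^{j+1}=z_n^j+\frac{t_j-1}{t_{j+1}}\big(z_n^j-z_n^{j-1}\big).$$
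Here $k=(k_h)_{h\in H}$ and $t_{j+1}=\big(1+\sqrt{1+4t_j^2}\big)/2$.
- **(S.4)** Set $l^{i+1}=z^J$, increase $i$ by one, and go to (S.2).

The users do not report their regions $\Omega_n$. As in [1], the central unit computes the errors without further communication. In (A) and (B) this takes one scalar bisection per slot, and in (C) it takes the contraction iteration in Step 4 of Appendix A. We treat this computation as exact. A *round* is one exchange between the users and the central unit.

**Theorem 3.** *In each of the cases (A)–(C), the iterates of Algorithm 1 are feasible and satisfy*
$$\|l^i-l^*\|_Q\le(1-\theta/4)^i\|l^0-l^*\|_Q,\qquad\|\delta(l^i)-\delta^*\|_Q\le(1+M/\mu)\|l^i-l^*\|_Q.$$
*Hence $O(\sqrt N\log(1/\epsilon))$ rounds reduce the load error by a factor $\epsilon\le1/2$. The implied constant depends only on $\bar\gamma$ and $\chi$.*

*Proof.* See Appendix C. ∎

In the model of [1], the constant can thus be bounded in terms of the error share alone. We do not claim that this number of rounds is optimal.

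## IV. Numerical Examples

The second term of (11) is at most one exactly when $\sigma\le(3-b)(1+b)/(4b)$. The first term gives a cubic inequality in $\sigma$. The table shows the resulting limits for nonnegative loads, rounded down to three decimals.

| Price degree $b$ | 1 | 1.5 | 2 | 2.5 | 3 | $>3$ |
|---|---|---|---|---|---|---|
| Admissible $\sigma$, per-slot budgets | any | any | any | any | any | none |
| Admissible $\sigma$, general sets (3) | any | 0.508 | 0.319 | 0.175 | none | none |

For comparison, the simulations in [1] use $\alpha(h)=0.1L(h)$ and an average consumption of 4.5 kWh per user. If this energy is spread evenly over 24 slots, the error share is about $0.42$ for every $N$. With quadratic prices and nonnegative loads, uniqueness at this share is guaranteed under per-slot budgets. It can fail for a coupled error set with no larger share.

## V. Conclusion

The robust game of [1] has exactly one variational solution with positive total demand, with no assumption on its multipliers. For nonnegative loads, we extended this result to nonlinear prices and quadratically convex error sets, and found the exact thresholds that hold uniformly over populations, horizons and load regions. The same estimates give a linearly convergent distributed algorithm. We have not treated energy sales outside case (A), error sets such as $\ell_1$ balls, or exact thresholds for a fixed number of users.

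## Appendix A: Proof of Lemma 1

When working in one slot we omit $h$. For $X>0$ define
$$s=\frac xX,\qquad g=\frac{Xp''}{2p'},\qquad e=\frac{Xp'}p,\qquad\pi=\frac p{p'}=\frac Xe.$$
Then $y=p'(\pi\mathbf 1+x)$ and $0\le g\le\bar g$. Since $p(0)\ge0$, we have $p>0$ on $(0,\infty)$. By (2), the function $bp-Xp'$ is nondecreasing and tends to $bp(0)$ at the origin. Hence $0<e\le b$. Also $\pi'=1-pp''/p'^2\le1$.

We first give two auxiliary results.

**Lemma 2.** *Let $(l,\delta)\in\Omega\times\Delta$, with $X(h)>0$ for all $h$.*

*a) If $l_n(h)\ge0>\delta_n(h)$, then reversing the sign of $\delta_n(h)$ is feasible and strictly increases $f_n$.*

*b) If $l\ge0$, $\delta\ge0$ and $|\delta_n'|\le\delta_n$, then $f_n(l,\delta_n',\delta_{-n})\le f_n(l,\delta)$.*

*c) Suppose that the prices are linear, or that the loads and $\delta$ are nonnegative. If (8) holds and every $\delta_n$ attains its inner maximum, then $(l,\delta)$ is an NE.*

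*Proof.* Part a) follows from $(l_n+|\delta_n|)\,p(X+2|\delta_n|)>(l_n-|\delta_n|)\,p(X)$.

In b), we have $|x_n'|\le x_n$ and $|X'|\le X$. Therefore $x_n'p(X')\le|x_n'|\,p(|X'|)\le x_np(X)$, and the penalty does not increase.

In c), $f_n$ is convex in $l_n$ because $2p'+x_np''>0$. By (8), any other load $l_n'$ costs at least $f_n(l,\delta)$ under the error $\delta_n$. It then costs at least as much under its own worst error. ∎

Along a $C^1$ curve $(l,\delta)$ in one slot, write $\xi=\dot l$, $\eta=\dot\delta$ and $T=\dot X$. Differentiating (7) gives
$$\dot y=p'\big[\xi+\eta+T(\mathbf 1+2gs)\big]. \tag{18}$$

**Lemma 3.** *Let $w_n\in(0,2]$, $\zeta_n=\eta_n/\sqrt{w_n}$ and $c\ge0$. Suppose that*
$$(\mathbf 1^T\eta)^2\le\|\zeta\|^2,\qquad\big((\mathbf 1+gs)^T\eta\big)^2\le c\|\zeta\|^2,\qquad\gamma:=g^2\|s\|^2+c<1.$$
*Then $R:=\dot y^T(\xi-\eta)+p'\sum_n(1+1/w_n)\eta_n^2$ satisfies*
$$R\ge p'\,\frac{1-\sqrt\gamma}3\,\max\big\{\|\xi\|^2+(\mathbf 1^T\xi)^2,\ \|\xi+\eta\|^2+T^2\big\}.$$

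*Proof.* Let $B=T^2+\|\xi\|^2+\|\zeta\|^2$. From (18) and $\mathbf 1^T(\xi-\eta)=T-2\,\mathbf 1^T\eta$ we get
$$R/p'=B+2T\big[gs^T\xi-(\mathbf 1+gs)^T\eta\big].$$
By the Cauchy–Schwarz inequality, the bracket has modulus at most $\sqrt\gamma\,(\|\xi\|^2+\|\zeta\|^2)^{1/2}$. Thus $R/p'\ge(1-\sqrt\gamma)B$.

Next, $(\mathbf 1^T\xi)^2\le2T^2+2\|\zeta\|^2$ and $(\xi_n+\eta_n)^2\le(1+w_n)(\xi_n^2+\zeta_n^2)$. Hence both terms in the maximum are at most $3B$. ∎

We now prove Lemma 1. Steps 1 and 2 treat cases (A) and (B), Steps 3 to 5 treat case (C), and Step 6 proves (15).

**Step 1: the map $\delta(l)$ in (A) and (B).** Fix $l\in\Omega$ and a slot. Consider the equations
$$\delta=\omega\,(\pi(X)\mathbf 1+l),\qquad\omega=\frac{\sqrt\alpha}{\|\pi(X)\mathbf 1+l\|},\qquad X=L+\mathbf 1^T\delta. \tag{19}$$
The first two define $\Sigma(X)=\mathbf 1^T\delta\in(0,\sqrt{N\alpha}\,]$ for $X>0$. By the intermediate value theorem, $X-L-\Sigma(X)$ has a root in $(L,L+\sqrt{N\alpha}\,]$.

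Let $P$ be the orthogonal projector onto $\delta^\perp$. Differentiation gives $\Sigma'(X)=\pi'\omega\|P\mathbf 1\|^2$. We claim that, at every root,
$$\omega\le2,\qquad\omega\|P\mathbf 1\|^2<1,\qquad\gamma:=g^2\|s\|^2+\omega\|P(\mathbf 1+gs)\|^2<1. \tag{20}$$

In (A), we have $g=0$, $\pi=X$ and $S=\omega(NX+L)$. Therefore
$$\gamma=\omega\|P\mathbf 1\|^2\le N\omega<S/X\le\sigma,$$
where the last step uses $0<S\le\mathbf 1^T|\delta|$. This proves (20).

In (B), put $t=N\omega/e$. From $x=\omega\pi\mathbf 1+(1+\omega)l$ we obtain $0<t<1$ and $s=(t/N)\mathbf 1+(1-t)\,l/L$. In particular, $\omega\le3/N\le2$. Since $l\ge0$, the vector $s_\perp=s-\mathbf 1/N$ satisfies
$$\|s_\perp\|^2\le(1-t)^2(1-1/N).$$
The vector $\mathbf 1+es$ is parallel to $\delta$, because $\pi\mathbf 1+x=(1+\omega)(\pi\mathbf 1+l)$. Hence $P\mathbf 1=-ePs$ and $Ps=\frac N{N+e}Ps_\perp$. It follows that
$$\omega\|Ps\|^2\le\frac{teN}{(N+e)^2}\|s_\perp\|^2\le\frac t4\|s_\perp\|^2.$$
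Using $e\le3$ and $t(1-t)^2\le4/27$, we get $\omega\|P\mathbf 1\|^2\le1/3$. Moreover,
$$\gamma\le\frac{g^2}N+\Big(1-\frac1N\Big)(1-t)^2\Big[g^2+\frac{(e-g)^2}4\,t\Big].$$
For $0\le g\le1$ we have $(e-g)^2/4\le(3-g)^2/4\le2g^2+\frac94(1-g^2)$. Therefore
$$\gamma\le\frac{g^2}N+\Big(1-\frac1N\Big)\Big[g^2(1-t)^2(1+2t)+\frac{1-g^2}3\Big]\le\frac{1+2g^2}3.$$
Since $(1-t)^2(1+2t)<1$, we have $\gamma<1$ even when $g=1$. This proves (20).

By (20) and $\pi'\le1$, the function $X-L-\Sigma(X)$ has a positive derivative at every root. The root is therefore unique and can be found by bisection. By the implicit function theorem, it is a $C^1$ function of $l$. Equation (19) now defines $\delta(l)$.

Let $\bar\gamma$ be the maximum of $\gamma$ over $\Omega$ and $H$. It is below one by compactness, and it satisfies part c).

**Step 2: part a) and (14) in (A) and (B).** At a variational solution, (10) reads
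$$(2\lambda-2\beta-p')\,\delta=p'(\pi\mathbf 1+l).$$
The entries on the right have a positive sum, so $\delta=\omega(\pi\mathbf 1+l)$ with $\omega\ne0$. Some user has $l_n>0$, and Lemma 2a applied to that user excludes $\omega<0$. Hence
$$\lambda=\beta+\tfrac12p'(1+1/\omega)>0. \tag{21}$$
The budget is therefore tight, and (19) holds. Thus $\delta=\delta(l)$, and (8) becomes (13). In (A), we have $1+1/\omega=(N+1)X/S$ and $0<S<X$, so (21) gives (16).

Conversely, let $\delta=\delta(l)$ and assume (13). Then (8) holds, and (10) holds with the multiplier (21). Since the budgets are tight, the errors available to user $n$ are those with $|\delta_n'|\le|\delta_n|$.

In (B), $\delta_n$ is optimal among these by Lemma 2b. In (A), we have $\lambda_h\ge\beta+K_h$. The function $f_n-\sum_h\lambda_h\delta_n'(h)^2$ is then concave in $\delta_n'$ and stationary at $\delta_n$. Consequently,
$$f_n(l,\delta_n',\delta_{-n})-f_n(l,\delta)\le\sum_h\lambda_h\big(\delta_n'(h)^2-\delta_n(h)^2\big)\le0.$$
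Lemma 2c completes part a).

To prove (14), move $l$ along a segment of $\Omega$ and take $\delta=\delta(l)$. In each slot, $\|\delta\|$ is constant, so $\eta=P\eta$. Also $y=\nu\delta$ with $\nu=p'(1+1/\omega)$, which gives $\dot y^T\eta=\nu\|\eta\|^2$.

With $w_n=\omega$, the quantity in Lemma 3 is therefore $R=\dot y^T\xi$. The hypotheses of that lemma follow from (20), with $c=\omega\|P(\mathbf 1+gs)\|^2$. Summing over the slots gives
$$\langle\dot y,\dot l\rangle\ge\mu\max\{\|\dot l\|_Q^2,\|\dot x\|_Q^2\}.$$
Integration and Jensen's inequality yield (14).

**Step 3: the index $\gamma$ in (C).** Let $l\in\Omega$, $0<u\in U$ and $\delta=\sqrt u$. In each slot set
$$w_n=\frac{\delta_n}{\pi+l_n},\qquad\gamma=g^2\|s\|^2+\sum_nw_n(1+gs_n)^2. \tag{22}$$
Write $m=l/X$, $d=\delta/X$ and $\sigma'=\mathbf 1^Td\le\sigma$. Since $g\le\bar g$ and $e\le b$,
$$\gamma\le\sum_n\varphi(m_n,d_n),\qquad\varphi(m,d)=\bar g^2(m+d)^2+\frac{bd\,\big(1+\bar g(m+d)\big)^2}{1+bm}. \tag{23}$$

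For fixed $m\ge0$, the function $\varphi$ is a polynomial in $d$ with nonnegative coefficients, so it is convex on $d\ge0$. For fixed $d\ge0$ it is convex in $m$, because the square of an affine function divided by a positive affine function is convex.

The vectors $m$ and $d$ range over simplices of masses $1-\sigma'$ and $\sigma'$. The sum in (23) is therefore largest at a pair of vertices. These vertices belong either to different users or to the same user, which gives
$$\gamma\le\max\big\{\varphi(1-\sigma',0)+\varphi(0,\sigma'),\ \varphi(1-\sigma',\sigma')\big\}=\Gamma(b,\sigma'). \tag{24}$$

The condition $\Gamma(b,\sigma)\le1$ forces $\bar g<1$. For $\bar g\le1$, the first term of (11) has $\sigma$-derivative at least $b-2\bar g^2>0$, and the second term is also increasing. Thus $\gamma\le\Gamma(b,\sigma)\le1$.

In fact $\gamma<1$. If $\bar g=0$, then $\Gamma=\sigma<1$. If $\bar g>0$, the sum in (23) is strictly convex in $d$. Since $d>0$ and $N\ge2$, the point $d$ is not a vertex, so (24) is strict.

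In particular $\sum_nw_n<1$. By the Cauchy–Schwarz inequality, Lemma 3 applies to every direction $(\xi,\eta)$, with $c=\sum_nw_n(1+gs_n)^2$.

**Step 4: the map $\delta(l)$ and (14) in (C).** For $u>0$ define $\Lambda(l,u)=\beta+y/(2\sqrt u)$. Its $n$th row is the gradient of $f_n(l,\sqrt u)$ with respect to $u_n$. Call $u\in U$ a *response* to $l$ if
$$u>0\qquad\text{and}\qquad\langle\Lambda(l,u),u'-u\rangle\le0\quad\forall u'\in U. \tag{25}$$

For $0<\varepsilon<1$, let $U_\varepsilon=\{u\in U:u\ge\varepsilon\bar u\}$. A variational inequality with a continuous map on a nonempty compact convex set has a solution [15, Cor. 2.2.5]. Hence (25) has a solution when $U$ is replaced by $U_\varepsilon$.

For any such solution, and for any response, the choice $u'=\bar u$ gives
$$\langle\Lambda,\bar u\rangle\le\langle\Lambda,u\rangle=\tfrac12\langle y,\delta\rangle+\beta\|\delta\|^2\le C,$$
where $C$ does not depend on $l$ or $\varepsilon$. All entries of $y$ are at least $c_0=\min_h\min_{I_h}p_h>0$. Therefore $\sqrt u\ge c_0\bar u/(2C)$.

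Fix $\varepsilon$ so small that this bound implies $u>\varepsilon\bar u$. The added constraints are then inactive, so by convexity the solution on $U_\varepsilon$ satisfies (25). Thus responses exist, and they all lie in $U_\varepsilon$.

Let $\bar\gamma$ be the maximum of (22) over $\Omega\times U_\varepsilon$ and $H$. By Step 3 and compactness, $\bar\gamma<1$ and part c) holds.

Now move $(l,u)$ along a segment in $\Omega\times U$ with $u>0$. In each slot,
$$\dot u=2\delta\eta,\qquad\dot\Lambda=\frac{\dot y}{2\delta}-\frac{y\eta}{2\delta^2},\qquad\frac{y_n}{\delta_n}=p'\Big(1+\frac1{w_n}\Big).$$
It follows that
$$\dot y^T\dot l-\dot\Lambda^T\dot u=R. \tag{26}$$
Apply Lemma 3, sum over the slots, and integrate. For any two points of $\Omega\times U_\varepsilon$ we obtain
$$\langle y-y',l-l'\rangle-\langle\Lambda-\Lambda',u-u'\rangle\ge\mu\max\big\{\|l-l'\|_Q^2,\ \|x-x'\|_Q^2\big\}. \tag{27}$$

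If $u$ and $u'$ are responses to $l$ and $l'$, adding their inequalities (25) gives $\langle\Lambda-\Lambda',u-u'\rangle\ge0$. Taking $l=l'$ in (27) then shows that the response is unique. We define $\delta(l)$ as its square root, and (27) gives (14).

By (27), the map $-\Lambda(l,\cdot)$ is strongly monotone on $U_\varepsilon$. It is also Lipschitz there. Hence $u\mapsto\Pi_{U_\varepsilon}(u+\rho\Lambda(l,u))$, with the Euclidean projection, is a contraction for small $\rho>0$. Its iterates converge to the response.

**Step 5: part a) in (C).** At a variational solution, Lemma 2a gives $\delta\ge0$. Then $y>0$, so (9) forces $\delta>0$ and $\Lambda=\Lambda(l,\delta^2)$. Thus $\delta=\delta(l)$ and (13) holds.

Conversely, let $\delta=\delta(l)$ and $u=\delta^2$, and assume (13). Then (8) and (9) hold. By Lemma 2b, user $n$ need only consider errors $\sqrt{u_n'}$ with $(u_n',u_{-n})\in U$.

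Apply (26) and Lemma 3 to directions that change only $u_n'$. They show that $f_n$ is concave in $u_n'$ on the positive points of this convex set. By continuity, it is concave on the whole set. Condition (25) then shows that $u_n$ is a global maximizer. Lemma 2c completes part a).

**Step 6: proof of (15).** Move $x$ along the segment from $x(l)$ to $x(l')$. In (A) we have $g=0$. In (B) and (C) we have $\|s\|\le1$ and $X(h)\in I_h$. For any $d\in\mathbb R^N$, equation (18) gives
$$
\begin{aligned}
|\dot y^Td|&=p'\,\big|\dot x^Td+T\,\mathbf 1^Td+2gT\,s^Td\big|\\
&\le bp'\,\big(\|\dot x\|^2+T^2\big)^{1/2}\big(\|d\|^2+(\mathbf 1^Td)^2\big)^{1/2}.
\end{aligned}
$$
Summing over the slots yields $\|\dot y\|_{Q^{-1}}\le b\chi\|\dot x\|_Q$. Integration proves (15). ∎

## Appendix B: Proof of Theorem 2

For $p(X)=|X|^b$ we have $g=\bar g$ and $e=b$, so (23) is an equality. We first find two one-slot states that violate monotonicity. We then build a game from copies of them.

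**Step 1: two states for part a).** The value $\Gamma(b,\sigma_0)>1$ in (24) is attained with two users. By continuity, there are positive loads and errors for two users, and a number $\vartheta\in(0,1)$, such that
$$S/X<\sigma_0,\qquad\gamma_\vartheta:=g^2\|s\|^2+\vartheta\sum_nw_n(1+gs_n)^2>1.$$
Add $N-2$ users with $l_n=\delta_n=N^{-2}$. As $N\to\infty$, both $S/X$ and $\gamma_\vartheta$ tend to their two-user values, while $\sum_nw_n\le b$.

Choose the direction
$$\eta_n=\vartheta w_n(1+gs_n),\qquad\xi_n=\kappa-gs_n,\qquad\kappa=\frac{1+g-\mathbf 1^T\eta}N=O(1/N).$$
Then $T=1$, and (18) gives $\dot y_n/p'=\kappa+\eta_n+1+gs_n$. Direct expansion yields
$$\dot y^T\xi/p'=1-\gamma_\vartheta+N\kappa^2+\kappa\,\mathbf 1^T\eta, \tag{28}$$
$$\dot\Lambda^T\dot u/p'=\sum_n\eta_n\big[\kappa+(1-\vartheta)(1+gs_n)\big]. \tag{29}$$
Fix $N$ so large that $S/X<\sigma_0$, (28) is negative and (29) is positive. Let $u=\delta^2$ and $(l',u')=(l,u)+\varepsilon(\xi,2\delta\eta)$. For small $\varepsilon>0$, both states are positive and
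$$(y-y')^T(l-l')<0,\qquad(\Lambda-\Lambda')^T(u-u')>0. \tag{30}$$

**Step 2: the game for part a).** Take $2N$ slots, indexed by $(j,\pm)$ with $j\in\mathbb Z_N$. Define a profile $(l^{(0)},u^{(0)})$ as follows. In slot $(j,+)$, user $n$ receives entry $n+j$ modulo $N$ of the state $(l,u)$. In slot $(j,-)$, it receives the same entry of $(l',u')$. Define $(l^{(1)},u^{(1)})$ by exchanging the two states.

Let $\Omega_n$ be the segment $[l_n^{(0)},l_n^{(1)}]$. Let $U$ consist of the nonnegative points that lie below some point of the segment $[u^{(0)},u^{(1)}]$. These sets satisfy the assumptions of Section II. As $\varepsilon\to0$, their error share tends to $S/X$, so it is below $\sigma_0$ for small $\varepsilon$.

Each user receives every entry of each state exactly once. By (30),
$$\langle y_n^{(0)},l_n^{(1)}-l_n^{(0)}\rangle=-(y-y')^T(l-l')>0\qquad\text{for every }n,$$
$$\langle\Lambda^{(0)},u^{(1)}-u^{(0)}\rangle=-N(\Lambda-\Lambda')^T(u-u')<0.$$
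The first inequality gives (8). Since $\Lambda^{(0)}>0$, the second gives (9).

It remains to check the inner maxima. Because $u\ne u'$, every user has an entry that strictly decreases from $u^{(0)}$ to $u^{(1)}$. The only point of the segment that can lie above $(\tilde u_n,u_{-n}^{(0)})$ is therefore $u^{(0)}$. Hence the errors available to user $n$ satisfy $|\delta_n'|\le\delta_n^{(0)}$.

By Lemma 2b and 2c, $(l^{(0)},\sqrt{u^{(0)}})$ is a variational solution. By symmetry, so is $(l^{(1)},\sqrt{u^{(1)}})$. Their loads differ by (30), which proves part a).

**Step 3: part b).** Now $g>1$. Take $l=(1,N^{-2},\dots,N^{-2})$ and zero errors. Use the direction $\eta=0$ and $\xi=\kappa\mathbf 1-gs$, with $\kappa=(1+g)/N$. As in (28),
$$\dot y^T\xi/p'=1-g^2\|s\|^2+N\kappa^2,$$
which is negative for large $N$. This gives positive loads $l$ and $l'$ that satisfy the first inequality of (30) at zero error.

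For each of these loads, choose a solution of (19). Its existence did not use $b\le3$. The resulting errors are positive and have norm $\sqrt\alpha$, so the inequality persists for all small $\alpha>0$.

Form the two profiles and the regions $\Omega_n$ as in Step 2, and impose (4) with budget $\alpha$ in every slot. Condition (8) holds as before, and (10) holds with the multipliers (21). All budgets are tight, so Lemma 2b and 2c show that both profiles are variational solutions. ∎

## Appendix C: Proof of Theorem 3

The point $\hat l=\mathcal T(l^i)$ minimizes
$$\phi(z)=\tau\langle y^i,z\rangle+\tfrac12\|z-l^i\|_Q^2$$
over $\Omega$. Consider the norm $\|d\|_k^2=\sum_hk_h\|d(h)\|^2$, which satisfies $\|d\|_k\le\|d\|_Q$. In the corresponding inner product, $\phi$ has an $(N+1)$-Lipschitz gradient. Step (S.3) is FISTA for this problem, with step size $1/(N+1)$.

We use the following result [16, Th. 4.4]. Consider a convex function with a $C$-Lipschitz gradient that has a minimizer $\hat z$ over a closed convex set. After $J$ steps of size $1/C$ from $z^0$, FISTA has an objective gap of at most $2C\|z^0-\hat z\|^2/(J+1)^2$.

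Together with the strong convexity of $\phi$, this gives
$$\tfrac12\|l^{i+1}-\hat l\|_Q^2\le\phi(l^{i+1})-\phi(\hat l)\le\frac{2(N+1)}{(J+1)^2}\|l^i-\hat l\|_Q^2.$$
By the choice of $J$, we get $\|l^{i+1}-\hat l\|_Q\le(\theta/8)\|l^i-\hat l\|_Q$.

From (17), $\|\hat l-l^*\|_Q\le(1-\theta/2)\|l^i-l^*\|_Q$. In particular, $\|l^i-\hat l\|_Q\le2\|l^i-l^*\|_Q$. The triangle inequality now yields
$$\|l^{i+1}-l^*\|_Q\le(1-\theta/4)\|l^i-l^*\|_Q.$$

Inequalities (14) and (15) imply $\|x(l^i)-x(l^*)\|_Q\le(M/\mu)\|l^i-l^*\|_Q$, which gives the bound on the errors. Each outer iteration uses $J+1$ rounds, and $\lceil(4/\theta)\log(1/\epsilon)\rceil$ iterations suffice. Since $b\le3$ in all three cases, $\theta\ge(1-\sqrt{\bar\gamma})^2/(81\chi^2)$. ∎

## References

[1] J. Zazo, S. Zazo, and S. Valcarcel Macua, "Robust worst-case analysis of demand-side management in smart grids," *IEEE Trans. Smart Grid*, doi:10.1109/TSG.2016.2559583; arXiv:1604.07576, 2016.

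[2] I. Atzeni, L. G. Ordóñez, G. Scutari, D. P. Palomar, and J. R. Fonollosa, "Demand-side management via distributed energy generation and storage optimization," *IEEE Trans. Smart Grid*, vol. 4, no. 2, 2013.

[3] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave N-person games," *Econometrica*, vol. 33, no. 3, 1965.

[4] H. Chen, Y. Li, R. H. Y. Louie, and B. Vucetic, "Autonomous demand side management based on energy consumption scheduling and instantaneous load billing: An aggregative game approach," *IEEE Trans. Smart Grid*, vol. 5, no. 4, 2014.

[5] P. Jacquot, O. Beaude, S. Gaubert, and N. Oudjane, "Analysis and implementation of a hourly billing mechanism for demand response management," arXiv:1712.08622, 2017.

[6] U. Bhaskar, L. Fleischer, D. Hoy, and C.-C. Huang, "On the uniqueness of equilibrium in atomic splittable routing games," *Math. Oper. Res.*, vol. 40, no. 3, 2015.

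[7] M. Aghassi and D. Bertsimas, "Robust game theory," *Math. Program.*, vol. 107, 2006.

[8] F. Facchinei, J.-S. Pang, and G. Scutari, "Non-cooperative games with minmax objectives," *Comput. Optim. Appl.*, vol. 59, 2014.

[9] A. Feik, N. Lanzetti, S. Bolognani, F. Dörfler, and D. Paccagnan, "Strategically robust aggregative games," arXiv:2604.23669, 2026.

[10] B. Velasevic, N. Lanzetti, and E. Mazumdar, "Strategically robust multi-agent control," arXiv:2611.16388, 2026.

[11] H. Peng, G. Chen, G. Belgioioso, and K. H. Johansson, "Distributed algorithm for robust Wardrop equilibrium in uncertain aggregative congestion games," arXiv:2606.01594, 2026.

[12] A. Ben-Tal and M. Teboulle, "Hidden convexity in some nonconvex quadratically constrained quadratic programming," *Math. Program.*, vol. 72, 1996.

[13] I. Sakos, E.-V. Vlatakis-Gkaragkounis, P. Mertikopoulos, and G. Piliouras, "Exploiting hidden structures in non-convex games for convergence to Nash equilibrium," arXiv:2312.16609.

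[14] D. L. Donoho, R. C. Liu, and B. MacGibbon, "Minimax risk over hyperrectangles, and implications," *Ann. Statist.*, vol. 18, no. 3, 1990.

[15] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

[16] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, vol. 2, no. 1, 2009.
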